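# How Many Smooth Weights Allow Uniform Square-Root Superresolution?

Claude

*Autonomous unpublished manuscript*

Consider $n$ weight functions on a cube in $\mathbb R^m$, $m\ge2$, no nontrivial combination of which vanishes on a set of positive measure. Let $\bar x$ be the characteristic function of the set where one such combination is positive. Under a growth condition, Lewis bounded the $L_1$ distance from $\bar x$ to a density $0\le x\le1$ by a constant times the square root of the moment error. We ask when a single constant serves for every $\bar x$. The largest number of $C^m$ weights with this property lies between $\binom{2m-2}{m-1}$ and $\binom{2m-1}{m}+1$, which determines it within a factor of two. For weights of class $C^{m-1,\sigma}$, $\sigma<1$, there is no limit. For larger systems of $C^\infty$ weights we estimate the supremum of the uniform Hölder exponents, and in every dimension $m\ge 2$ we compute it for infinitely many $n$.

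## 1. INTRODUCTION

In the Markov moment problem, a density with values in $[0,1]$ on a finite measure space $(S,\rho)$ is observed through its integrals against weights $a=(a_1,\dots,a_n)^T$. Call the system $a$ *admissible* if $\lambda^Ta\ne0$ a.e. for every nonzero $\lambda$ in $\mathbb R^n$. Each characteristic function $\bar x=\chi_{\{\lambda^Ta>0\}}$ is then determined by its moments. Gamboa and Gassiat [9] studied the stability of this determination, known as superresolution, by maximum entropy methods. Lewis [13] proved that

$$\|\bar x-x\|_1\le K\Big\|\int(\bar x-x)a\Big\|^{1/2}\qquad\text{whenever }0\le x\le1,$$

provided that the number

$$\beta_{|\lambda^Ta|}=\limsup_{\delta\downarrow0}\ \delta^{-1}\rho\{|\lambda^Ta|\le\delta\}$$

is finite. He also showed that the exponent $1/2$ cannot in general be raised.

Both the hypothesis and the constant involve $\lambda$, and hence the density that we are trying to find. An estimate for use before the measurements are made should hold for all $\lambda$ at once. This already fails for very simple weights.

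*Example.* Take $S=[-1,1]^2$ and $a=(1,s_1,s_1^2)^T$. For $\bar x=\chi_{\{|s_1|<\varepsilon\}}$ and $x=\frac12\chi_{\{|s_1|<2\varepsilon\}}$, with $\varepsilon$ small, we have $\|\bar x-x\|_1=4\varepsilon$ and $\int(\bar x-x)a=(0,0,-4\varepsilon^3)^T$.

One may hope to repair this by a better choice of weights. Our main result, Theorem 2.2, shows how far that is possible on a cube in $\mathbb R^m$. There are systems of order $4^m/\sqrt m$ polynomials for which Lewis's estimate holds with one constant. With more than twice as many weights of class $C^m$, his hypothesis fails for some $\lambda$ and no such constant exists. With slightly less smoothness, any number of weights is possible.

The closest later work that we know is that of Putinar [14]. He applied Lewis's method to the $\binom{m+d}{m}$ monomials of degree at most $d$, and obtained the exponent $1/(d+1)$ in the worst case. Theorem 3.1 shows, for $d\ge m$, that equally many well-chosen polynomials give any uniform exponent below $m/(m+d+4)$. It also shows that no admissible $C^\infty$ system of this size gives more than $m/(m+d)$.

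The negative results come from counting Taylor coefficients, as do related obstructions in harmonic analysis [8, 10]. The main task is to show that this count is nearly the only obstruction, which requires a lower bound on the codimension of the set of all badly singular polynomials. We measure singularities by jets, following Mustață [15]. We pair a function with the squares of its derivatives, as Cluckers and Mustață [4] do to detect rational singularities. The connection between rational singularities and bounded densities is due to Aizenbud and Avni [1], and over the reals to Reiser [16]. Lattice points in simplices are used in [6, 12, 19] to bound the colength of a single ideal. Here the ideal moves with the polynomial, and Lemma 2.8 accounts for that motion.

## 2. THE MAIN RESULT

From now on $m\ge2$, $S=[-1,1]^m$, and $\rho$ is Lebesgue measure. An admissible system has *uniform exponent* $\theta\in(0,1)$ if there is a constant $K$ such that

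$$\|\bar x-x\|_1\le K\Big\|\int(\bar x-x)a\Big\|^{\theta}\tag{2.1}$$

for every $\bar x=\chi_{\{\lambda^Ta>0\}}$ with $\lambda\neq0$ and every measurable $x\colon S\to[0,1]$. The norm on $\mathbb R^n$ is Euclidean.

**THEOREM 2.2.** (i) *If $a$ is an admissible system of $n\ge\binom{2m-1}{m}+2$ weights of class $C^m$, then $\beta_{|\lambda^Ta|}=\infty$ for some $\lambda\ne0$, and $a$ does not have uniform exponent $1/2$.*

(ii) *If $n\le\binom{2m-2}{m-1}$, there is an admissible system of $n$ polynomials with uniform exponent $1/2$.*

(iii) *For every $n$ there is an admissible system of $n$ weights with uniform exponent $1/2$, all of class $C^{m-1,\sigma}$ for every $\sigma<1$.*

Note that $\binom{2m-1}{m}+1\le2\binom{2m-2}{m-1}$. We begin by showing that the uniform version of Lewis's condition is necessary as well as sufficient. Sufficiency is essentially his argument.

**LEMMA 2.3.** *Let $b>0$. An admissible system has uniform exponent $\theta=b/(1+b)$ if and only if, for some $C$,*

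$$\rho\{|\lambda^Ta|\le\delta\}\le C\delta^b\qquad\text{for all }\|\lambda\|=1,\ \delta>0.\tag{2.4}$$

*Proof.* Write $g=\lambda^Ta$ and $E=\{|g|\le\delta\}$. Assume (2.4), and let $\varepsilon$ be the norm of the moment error. Since $|g|\,|\bar x-x|=g(\bar x-x)$, we have

$$\|\bar x-x\|_1\le\rho(E)+\delta^{-1}\int g(\bar x-x)\le C\delta^b+\varepsilon/\delta .$$

Optimizing over $\delta$ gives (2.1).

Conversely, assume (2.1). Let $x=1/2$ on $E$ and $x=\chi_{\{g>0\}}$ elsewhere. The moment vectors of all densities form a compact convex set. Let $h\ge0$ be the largest number for which $z=\int ax+h\lambda$ belongs to this set. Then

$$h\le\int g^+-\int gx=\tfrac12\int_E|g|\le\tfrac12\delta\rho(E).$$

The point $z$ has a supporting hyperplane, with normal $\nu\ne0$ say. By admissibility, $z$ is the moment vector of $\chi_{\{\nu^Ta>0\}}$. This function differs from $x$ by $1/2$ throughout $E$, so $\rho(E)/2\le K(\delta\rho(E)/2)^\theta$. This is (2.4). ∎

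Condition (2.4) itself implies admissibility, and it is inherited by subsystems.

**LEMMA 2.5.** *If $a$ is of class $C^m$ and $n\ge\binom{2m-1}{m}+2$, then $\beta_{|\lambda^Ta|}=\infty$ for some $\lambda\ne0$.*

*Proof.* There are $\binom{2m-1}{m}$ monomials of degree less than $m$. So for all $\lambda$ in some two-dimensional subspace, $g=\lambda^Ta$ satisfies

$$g(s)=H_\lambda(s)+o(\|s\|^m),\qquad \nabla g(s)=O(\|s\|^{m-1}),$$

where $H_\lambda$ is a form of degree $m$. Choose $\lambda\neq0$ in this subspace so that $H_\lambda$ has mean zero on the unit sphere. If $H_\lambda=0$, then for each $\eta>0$ and all small $\delta$ the set $\{|g|\le\delta\}$ contains a ball of radius $(\delta/\eta)^{1/m}$, and we are done.

Otherwise $H_\lambda$ takes opposite signs at two linearly independent points. Surround the segment joining them by a thin compact cylinder $Q$ that misses the origin, with $H_\lambda>2\kappa>0$ on one end and $H_\lambda<-2\kappa$ on the other.

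Suppose that $r$ is small and $\kappa r^m\ge\delta$. Along each axial segment of $rQ$, the function $g$ passes from above $\delta$ to below $-\delta$ with slope $O(r^{m-1})$. The cross-section of $rQ$ has area proportional to $r^{m-1}$. Hence $\{|g|\le\delta\}\cap rQ$ has measure at least a fixed multiple of $\delta$. Letting $r$ run through a suitable geometric sequence gives disjoint cylinders whose number is of order $\log(1/\delta)$. ∎

We turn to the construction of polynomial weights. For $k\ge1$ let

$$R=\mathbb C[t]/(t^k),\qquad J_k=(tR)^m\subset R^m .$$

The order $\operatorname{ord}z$ of $z\in R$ is the lowest power of $t$ occurring in $z$, with $\operatorname{ord}0=k$. Dimensions are complex. Codimensions of sets of jets are taken in $R^m\cong\mathbb C^{mk}$, the empty set having infinite codimension.

We use two standard facts about real semialgebraic sets.

*The Yomdin–Gromov lemma* [3, 11]. Given a semialgebraic family of subsets of $S$ and an integer $q\geq1$, there is an $M$ with the following property. Each member is the union of the images of at most $M$ maps of class $C^q$, defined on cubes $(0,1)^j$ with $j\le m$, whose partial derivatives of orders $1,\dots,q$ are bounded by $1$.

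*The curve selection lemma* [2]. A point in the closure of a semialgebraic set is the value at $t=0$ of a curve that is analytic near $0$ and lies in the set for small $t>0$.

The next lemma is a real counterpart of the semicontinuity theorem of Demailly and Kollár [7]. Its last step is the scaling argument of [15].

**LEMMA 2.6.** *Let $G(s,\lambda)$ be a real polynomial map, and let $0<b<c$. Suppose that*

$$\operatorname{codim}\{\gamma\in J_k\mid G(\gamma,\lambda)=0\}>ck$$

*for every $k$ and every unit vector $\lambda\in\mathbb R^n$. Then there are $r,C>0$ such that, for all unit $\lambda$ and all $\delta>0$,*

$$\rho\{s\in rS\mid\|G(s,\lambda)\|_\infty\le\delta\}\le C\delta^b .$$

*Proof.* If not, there is a sequence of such sets $E$ with $\rho(E)>\delta^b$, along which $r\to0$, $\delta\to0$, and $\lambda$ tends to a unit vector $\lambda_0$. Choose an integer $q\ge2$ and a rational $b'$ with $b+m/q<b'<c$.

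By the Yomdin–Gromov lemma and the area formula, one of the maps $\psi\colon(0,1)^m\to E$ satisfies $|\det\psi'(u_0)|\ge\delta^b/M$ at some point $u_0$. Put $h=\delta^{1/q}$. For small $\delta$ there is a diagonal matrix $D$ of signs with $u_0+hD[0,1]^m\subset(0,1)^m$. Let $\phi$ be the Taylor polynomial of degree $q-1$ at $0$ of the map $u\mapsto\psi(u_0+hDu)$. It approximates that map within $O(\delta)$ on $[0,1]^m$. Therefore $\phi\to0$ along the sequence, and eventually

$$\|G(\phi(\cdot),\lambda)\|\le C_1\delta,\qquad|\det\phi'(0)|\ge\delta^{b'},\qquad\delta>0,$$

where the norm is that of the vector of coefficients.

These conditions on $(\delta,\lambda,\phi)$ are semialgebraic. So they hold, for small $t>0$, along an analytic curve $(\delta(t),\lambda(t),\phi_t)$ starting at $(0,\lambda_0,0)$. Let $k$ be the order of vanishing of $\delta(t)$. Reduction modulo $t^k$ gives a polynomial map $R^m\to J_k$, $u\mapsto\phi_t(u)$, on whose image $G(\gamma,\lambda(t))=0$. Its differential at $0$ is multiplication by $\phi_t'(0)$, whose determinant vanishes to order at most $b'k$. By the Smith normal form, this differential has rank at least $mk-b'k$. The closure $Y$ of the image is therefore irreducible of dimension at least $mk-b'k$.

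Let $Z$ be the closure in $J_k\times\mathbb C$ of $\{(\gamma(zt),z)\mid\gamma\in Y,\ z\ne0\}$. It is irreducible of dimension $\dim Y+1$ and contains $(0,0)$. Hence $Z\cap\{z=0\}$ has dimension $\dim Y$. Every $(\gamma,z)\in Z$ satisfies $G(\gamma,\lambda(zt))=0$. Setting $z=0$, we find that the solutions of $G(\gamma,\lambda_0)=0$ in $J_k$ have codimension at most $b'k$, contrary to the hypothesis. ∎

To an irreducible locally closed set $V\subset R^m$ we attach integers $w_1,\dots,w_m$. Let $V_i$ be its projection on the first $i$ coordinates, with $V_0$ a point, and set

$$w_i=k-\dim V_i+\dim V_{i-1}.$$

Then $\sum w_i=\operatorname{codim}V$, and a general fibre of $V_i\to V_{i-1}$ has dimension $k-w_i$. The next proof uses lexicographically leading monomials, as do the volume estimates quoted in [14].

**LEMMA 2.7.** *Let $\tau\le k$, and let $g\ne0$ be a complex polynomial all of whose monomials $s^\alpha$ satisfy $w\cdot\alpha<\tau$. Then $\operatorname{ord}g(\gamma)<\tau$ for some $\gamma\in V$.*

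*Proof.* Order monomials lexicographically, giving priority to later variables. We prove the following by induction on $i$: if a polynomial $g$ in $s_1,\dots,s_i$ has leading monomial $s^\alpha$ with $w\cdot\alpha<k$, then $\operatorname{ord}g(\gamma)\le w\cdot\alpha$ for general $\gamma\in V_i$. The condition is Zariski open, so one such $\gamma$ suffices. The case $i=0$ is trivial, and so is the inductive step when $\alpha_i=0$.

Suppose that $\alpha_i\ge1$, so that $w_i<k$. Let $g_0$ be the coefficient of $s_i^{\alpha_i}$ in $g$. For general $\gamma'\in V_{i-1}$ we have $\operatorname{ord}g_0(\gamma')\le w\cdot\alpha-w_i\alpha_i$, and the fibre over $\gamma'$ has dimension $k-w_i$. Regard elements of $R$ as polynomials of degree less than $k$, and factor over the field of Puiseux series:

$$g(\gamma',z)=g_0(\gamma')\prod_{j=1}^{\alpha_i}(z-z_j).$$

The condition $\operatorname{ord}(z-z_j)>w_i$, if it can be met at all, prescribes $w_i+1$ coefficients of $z$. It thus defines a set of dimension less than $k-w_i$. Some $z$ in the fibre avoids all these sets, and then $\operatorname{ord}g(\gamma',z)\le w\cdot\alpha$. ∎

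For a polynomial $f$, an integer $0\le\ell\le k$, a positive vector $w$, and a real $\tau$, define

$$X_{k,\ell}(f)=\{\gamma\in J_k\mid f(\gamma)=0,\ \operatorname{ord}\partial_if(\gamma)\ge\ell\text{ for all }i\},$$

$$L(w,\tau)=\#\{\alpha\in\mathbb Z_{\ge0}^m\mid w\cdot\alpha<\tau\}.$$

The following lemma reduces the construction to a count of lattice points. Its estimate for tangent vectors is in the spirit of Teissier's equisingularity conditions [18].

**LEMMA 2.8.** *Fix $k$, $\ell$, and $A>0$. Suppose that $L(w,\tau)\ge n$ whenever*

$$0<w_1\le\dots\le w_m,\qquad\sum w_i\le A,\qquad\tau\ge\max\{\ell,\ k-w_m+w_1\}.\tag{2.9}$$

*Then almost every $n$-tuple $p$ of real polynomials of degree at most $n$ satisfies $\operatorname{codim}X_{k,\ell}(\lambda^Tp)>A$ for all $\lambda\ne0$.*

*Proof.* Let $P$ be the space of complex polynomials of degree at most $n$. The set

$$B=\{f\in P\mid\operatorname{codim}X_{k,\ell}(f)\le A\}$$

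is constructible and invariant under nonzero scalars. It suffices to show that $B$ has codimension at least $n$ in $P$. Indeed, the pairs $(p,[\lambda])\in P^n\times\mathbb P^{n-1}$ with $\lambda^Tp\in B$ then form a set of dimension less than $\dim P^n$. The exceptional tuples therefore lie in a proper algebraic subset, whose real points have measure zero.

Suppose that $B$ is nonempty. Take a smooth irreducible locally closed subset $B_0\subset B$ of full dimension. The set

$$\{(f,\gamma)\mid f\in B_0,\ \gamma\in X_{k,\ell}(f)\}$$

has an irreducible component $Y$ that dominates $B_0$ and satisfies $\dim Y-\dim B_0\ge mk-A$. The substitutions $t\mapsto u_1t+u_2t^2+\cdots$ with $u_1\ne0$ form a connected group. This group acts on the displayed set, and so preserves $Y$.

Let $e_0$ and $e_1$ be the least values on $Y$ of $\min_i\operatorname{ord}\gamma_i$ and $\min_i\operatorname{ord}\partial_if(\gamma)$, respectively. Then $e_0\ge1$ and $e_1\ge\ell$. Consider the points of $Y$ at which both minima are attained, $Y$ is smooth, and the projection to $B_0$ is a submersion. By generic smoothness they form a dense open set, which is invariant under substitutions. Let $V$ be an irreducible component of a nonempty fibre of this open set, over $f$ say. Then $V$ is also invariant, and $\operatorname{codim}V\le A$.

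Let $T$ be the tangent space of $B_0$ at $f$. For $g\in T$ and $\gamma\in V$ there is a tangent vector $(g,\xi)$ to $Y$ at $(f,\gamma)$. Since $Y\subset P\times(t^{e_0}R)^m$, each component of $\xi$ has order at least $e_0$. Differentiating the equation $f(\gamma)=0$ gives $g(\gamma)+\nabla f(\gamma)\cdot\xi=0$. Hence

$$\operatorname{ord}g(\gamma)\ge\tau:=\min\{k,e_0+e_1\}\qquad\text{for all }g\in T,\ \gamma\in V.\tag{2.10}$$

Fix $\gamma\in V$. After a general linear change of coordinates in $\mathbb C^m$, we have both $\operatorname{ord}\gamma_1=e_0$ and $\operatorname{ord}\partial_mf(\gamma)=e_1$. Let $w$ be the vector attached to $V$ in these coordinates. Since $V\subset(t^{e_0}R)^m$, every $w_i$ is at least $e_0$. The substitutions act transitively on the elements of $R$ of order $e_0$, because units have $e_0$-th roots. Thus $w_1=e_0$.

The fibre of $V\to V_{m-1}$ through $\gamma$ has dimension at least $k-w_m$ at $\gamma$. Its tangent vectors $\xi_m\in R$ satisfy $\partial_mf(\gamma)\xi_m=0$, and the solutions of this equation form a space of dimension $e_1$. So $e_1\ge k-w_m$. It follows that $\tau\ge k-w_m+w_1$, and clearly $\tau\ge\ell$.

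These inequalities survive when the entries of $w$ are sorted, so $L(w,\tau)\ge n$. At least $n$ of the monomials counted by $L(w,\tau)$ lie in $P$: either all of them do, or one has divisors of each degree $0,\dots,n$. By Lemma 2.7 and (2.10), their span meets $T$ only in $0$. Hence $T$ has codimension at least $n$. ∎

To count lattice points we average over a simplex. If $\Gamma$ is a finite set of multi-indices with $\alpha_i=0$, then counting along lines in the $i$th direction gives

$$L(w,\tau)\ge\sum_{\alpha\in\Gamma}\frac{\tau-w\cdot\alpha}{w_i}.\tag{2.11}$$

Negative terms do no harm. The multi-indices of degree at most $q$ in $j$ given variables number $\binom{q+j}{j}$. Each of these $j$ coordinates has mean $q/(j+1)$, as one sees by adding a slack variable and using symmetry.

**LEMMA 2.12.** *Let $n=\binom{2m-2}{m-1}$ and $\varepsilon=1/(2n^2)$. For every $k$, the hypothesis of Lemma 2.8 holds with $\ell=\lceil k/2\rceil$ and $A=(1+\varepsilon)k$.*

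*Proof.* Assume (2.9). If $\tau\ge nw_1$, the monomials $1,s_1,\dots,s_1^{n-1}$ suffice. Otherwise $k\le2\tau<2nw_1$. Use (2.11) with $i=1$, taking for $\Gamma$ the multi-indices of degree at most $m-1$ in the variables $2,\dots,m-1$. There are $\binom{2m-3}{m-2}=n/2$ of them, and each of those coordinates has mean $1$. Now

$$\tau-\sum_{i=2}^{m-1}w_i\ \ge\ k-\sum_{i=1}^mw_i+2w_1\ \ge\ 2w_1-\varepsilon k\ >\ 2w_1(1-\varepsilon n).$$

Hence the integer $L(w,\tau)$ exceeds $n(1-\varepsilon n)=n-\frac12$. ∎

The last lemma treats weights of limited smoothness. It uses the method of spatially independent martingales of Shmerkin and Suomala [17].

**LEMMA 2.13.** *For every $n$ there is a map $a\colon S\to\mathbb R^n$, of class $C^{m-1,\sigma}$ for all $\sigma<1$, that satisfies (2.4) with $b=1$.*

*Proof.* Let $\zeta$ be a smooth function supported in $(-1,1)^m$ and equal to $1$ on $[-\frac12,\frac12]^m$. Put $c_j=j^62^{-jm}$. Let $\xi_{j,\nu}$, for $j\ge1$ and $\nu\in\mathbb Z^m\cap2^jS$, be independent standard Gaussian vectors in $\mathbb R^n$, and set

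$$a(s)=\sum_{j\ge1}c_j\sum_\nu\xi_{j,\nu}\,\zeta(2^js-\nu).$$

Almost surely $\max_\nu\|\xi_{j,\nu}\|=O(j)$. The $j$th term then has $C^{m-1,\sigma}$ norm $O(j^72^{-j(1-\sigma)})$, which gives the required smoothness.

Let $a^{(j)}$ be the sum of the first $j$ terms, and let $\mathcal F_j$ be generated by their coefficients. For unit $\lambda$, the variance $v_j(s)$ of $\lambda^T(a-a^{(j)})(s)$ does not depend on $\lambda$ and is at least $c_{j+1}^2$. Write $\Phi(y,v)=(2\pi v)^{-1/2}e^{-y^2/(2v)}$, and for $0\le\delta\le1$ define

$$M_j(\lambda,\delta)=\int_S\Phi\big(\lambda^Ta^{(j)}(s),\,v_j(s)+\delta^2\big)\,ds .$$

The convolution rule for Gaussians gives $\mathbb E(M_j\mid\mathcal F_{j-1})=M_{j-1}$.

Divide $S$ into dyadic cubes of side $2^{-j}$. Each contributes to $M_j$ an amount between $0$ and $2^mj^{-6}$. Given $\mathcal F_{j-1}$, this amount depends only on the $\xi_{j,\nu}$ at the vertices of the cube. The cubes therefore fall into $2^m$ parity classes, within each of which the contributions are conditionally independent.

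Put $u=4^{-m}j^4$. Apply Hölder's inequality to the classes, and use $e^y\le1+(1+j^{-2})y$ for $0\le y\le j^{-2}$. This gives

$$\mathbb E(e^{uM_j}\mid\mathcal F_{j-1})\le\exp\big((1+j^{-2})uM_{j-1}\big).$$

So, for fixed $(\lambda,\delta)$, the inequality $M_j\le(1+j^{-2})M_{j-1}+j^{-2}$ fails with probability at most $\exp(-4^{-m}j^2)$.

The set of parameters $(\lambda,\delta)$ has an $8^{-jm}$-net with $e^{O(j)}$ points. By the Borel–Cantelli lemma, almost surely the inequality holds on the whole net for all large $j$. The $a^{(j)}$ are uniformly bounded, so $M_j$ and $M_{j-1}$ have Lipschitz constants $O(4^{jm})$ in $(\lambda,\delta)$. Hence, for all large $j$,

$$\sup M_j\le(1+j^{-2})\sup M_{j-1}+2j^{-2}.$$

Each supremum is finite, so the sequence of suprema is bounded. Letting $j\to\infty$ shows that $\int_S\Phi(\lambda^Ta,\delta^2)$ is bounded over all unit $\lambda$ and $0<\delta\le1$. This implies (2.4) with $b=1$. ∎

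*Proof of Theorem 2.2.* Part (i) follows from Lemmas 2.3 and 2.5, and part (iii) from Lemmas 2.3 and 2.13.

For part (ii) we may take $n$ and $\varepsilon$ as in Lemma 2.12. By Lemma 2.8 there is a real tuple $p$ such that, for all $k$ and all $f=\lambda^Tp$ with $\|\lambda\|=1$,

$$\operatorname{codim}X_{k,\lceil k/2\rceil}(f)>(1+\varepsilon)k.$$

The set on the left is the zero set in $J_k$ of $G=(f,(\partial_1f)^2,\dots,(\partial_mf)^2)$. Lemma 2.6, with $b=1+\varepsilon/2$, gives an $r>0$ such that

$$\rho\{s\in2rS\mid|f|\le\eta^2,\ \|\nabla f\|_\infty\le\eta\}\le C\eta^{2+\varepsilon}\qquad(\eta>0).\tag{2.14}$$

Here and below, constants are independent of $\lambda$.

Fix $0<\delta\le1$. By (2.14), the part of $\{s\in rS\mid|f|\le\delta\}$ on which $\|\nabla f\|_\infty\le\sqrt\delta$ has measure $O(\delta)$. The rest is covered by the sets

$$F_{i,\eta}=\{s\in rS\mid|f|\le\delta,\ |\partial_if|>\eta/2,\ \|\nabla f\|_\infty\le\eta\},$$

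where $\eta=2^j\sqrt\delta$, $j\ge1$, and $\eta$ is at most a constant.

On a line in the $i$th direction, $f$ has at most $n$ intervals of monotonicity. So the line meets $F_{i,\eta}$ in a set of length at most $4n\delta/\eta$. If it meets $F_{i,\eta}$ at all, then it contains a segment in $2rS$ of length $\kappa\eta$ on which $\|\nabla f\|_\infty\le2\eta$ and $|f|\le4\eta^2$. Here $\kappa>0$ is fixed, since the second derivatives of $f$ are bounded.

By (2.14) and Fubini's theorem, the projection of $F_{i,\eta}$ along the $i$th direction has $(m-1)$-dimensional measure $O(\eta^{1+\varepsilon})$. Therefore $\rho(F_{i,\eta})=O(\delta\eta^\varepsilon)$, and the sum over $i$ and $\eta$ is $O(\delta)$. Thus $a(s)=p(rs)$ satisfies (2.4) with $b=1$, and Lemma 2.3 completes the proof. ∎

The constructions are not explicit, and they give no value for $K$. We do not close the gap between (i) and (ii) in general. In the plane, (i) is exact.

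EXAMPLE. Let $m=2$ and $a=(1,s_1,s_2,s_1^2+s_2^2)^T$, and let $g=\lambda^Ta$ with $\|\lambda\|=1$. If $|\lambda_4|\ge1/20$, then $\{|g|\le\delta\}$ lies in a disc or annulus of area at most $40\pi\delta$. If $|\lambda_4|<1/20$ and $\max\{|\lambda_2|,|\lambda_3|\}\ge1/5$, then one partial derivative of $g$ has modulus at least $1/10$ throughout $S$. In the remaining case $|g|>2/5$ on $S$. So these four weights have uniform exponent $1/2$, whereas no admissible system of five $C^2$ weights does.

## 3. LARGER SYSTEMS

Let $\Theta(m,n)$ be the supremum of the uniform exponents of admissible systems of $n$ weights in $C^\infty(S)$. Write $N_d=\binom{m+d-1}{m}$ for the number of monomials of degree less than $d$.

**THEOREM 3.1.** *Let $d\ge m\ge2$ be integers, and suppose that $N_d<n\le N_{d+1}$. Then*

$$\frac{m}{m+d+4}\le\Theta(m,n)\le\frac m{m+d}.$$

*Moreover, there are $c_m>0$ and $d_m$, depending only on $m$, such that*

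$$\Theta(m,n)=\frac m{m+d}\qquad\text{if }d\ge d_m\text{ and }n\le N_d+c_m(N_{d+1}-N_d).$$

*Both statements remain true if only polynomial weights are allowed.*

Only a further count of lattice points is needed. Its case of very unequal $w_i$ uses the volume comparison of [5, 6].

**LEMMA 3.2.** *Let $0<w_1\le\dots\le w_m$ with $\sum w_i=m$. Let $d\ge m+4$ be an integer, and let $\tau>d-w_m+w_1$. Then $L(w,\tau)\ge N_{d-3}$. For suitable $c_m>0$ and $d_m$, we also have $L(w,\tau)\ge N_d+c_m(N_{d+1}-N_d)$ whenever $d\ge d_m$.*

*Proof.* Put $\mu=d/m$, and suppose first that $\mu^2\ge\mu+1$. Use (2.11) with $i=m$ and the $N_d/\mu$ multi-indices of degree at most $d$ in the other variables. The mean of $\tau-w\cdot\alpha$ is at least $(\mu-1)w_m$, so

$$L(w,\tau)\ge\frac{\mu-1}{\mu}N_d\ge\Big(\frac{\mu}{\mu+1}\Big)^2N_d\ge N_{d-2}.$$

Suppose next that $\mu^2<\mu+1$, so that $\mu<2$. Use (2.11) with $i=1$ and the multi-indices of degree at most $d-2$ in the variables $2,\dots,m-1$. Those coordinates have mean $\mu'=(d-2)/(m-1)\le\mu$, while $\tau\ge w_1+\mu(w_1+\dots+w_{m-1})$. Thus

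$$L(w,\tau)\ge(1+\mu')\binom{m+d-4}{m-2}=\frac{m(m+d-3)}{(d-2)(d-3)}N_{d-3}\ge\frac{\mu+1}{\mu^2}N_{d-3}\ge N_{d-3}.$$

This proves the first assertion.

For the second, let $\Sigma$ be the set of multi-indices of degree exactly $d$, so that $\#\Sigma=N_{d+1}-N_d$. Put

$$h=\frac{w_m-w_1}{w_1},\qquad y(\alpha)=\frac{d-w\cdot\alpha}{w_1}-h .$$

For $\alpha\in\Sigma$, the point $(j,\alpha_2,\dots,\alpha_m)$ is counted by $L(w,\tau)$ whenever $0\le j\le\alpha_1+y(\alpha)$. Over $\Sigma$, the sum of $\alpha_1$ is $N_d$ and the mean of $y$ is $-h$. Writing $\{y\}$ for the fractional part, we obtain

$$L(w,\tau)\ge N_d-h\,\#\Sigma+\sum_{\alpha\in\Sigma}\big(1-\{y(\alpha)\}\big).\tag{3.3}$$

Suppose that $h\le1/2$ and $d\ge4m^2$. Fix $\alpha_2,\dots,\alpha_{m-1}$, each within $d/(4m^2)$ of $d/m$. There are at least $(d/(4m^2))^{m-2}$ choices. Since $d-w\cdot\alpha=\sum_i(w_i-w_1)(d/m-\alpha_i)$ on $\Sigma$, along the resulting line we have

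$$y=h(z-\alpha_m),\qquad\text{where }|z+1-d/m|\le d/(4m).$$

The values $\alpha_m=\lfloor z\rfloor,\dots,0$ all occur on this line, and there are at least $d/(2m)$ of them. Along them, $y$ is an arithmetic progression with step $h$ starting in $[0,h]$.

Split this progression into runs with equal integer part. In each run the fractional parts form a progression starting in $[0,h]$, so their mean is at most $(1+h)/2\le3/4$. The sum in (3.3) is therefore at least a positive multiple of $d^{m-1}$, and hence at least $2c_m\#\Sigma$ for some $c_m\in(0,\frac12]$. This proves the assertion when $h\le c_m$.

If $h>c_m$, compactness and the inequality of the means give $\prod w_i\le1-\eta$, with $\eta>0$ depending only on $m$. The unit cubes based at the points counted by $L(w,\tau)$ cover the simplex $\{s\ge0\mid w\cdot s<\tau\}$. Hence

$$L(w,\tau)\ge\frac{(d-m)^m}{m!\,(1-\eta)},$$

which exceeds $N_{d+1}$ for large $d$. ∎

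*Proof of Theorem 3.1.* Since $n>N_d$, some $\lambda^Ta$ with $\|\lambda\|=1$ is $O(\|s\|^d)$. So (2.4) forces $b\le m/d$, and Lemma 2.3 gives the upper bound.

For the lower bounds, let $d'=d+4$ in the first statement and $d'=d$ in the second, where we take $d_m\ge m+4$. Choose $0<b<c<m/d'$. Suppose that $w$ and $\tau$ satisfy (2.9) with $\ell=0$ and $A=ck$. Multiplying both by $m/\sum w_i$, which exceeds $d'/k$, leaves $L(w,\tau)$ unchanged and gives the hypotheses of Lemma 3.2 for $d'$. Thus $L(w,\tau)\ge n$.

Lemma 2.8 now supplies a real tuple $p$ with $\operatorname{codim}X_{k,0}(\lambda^Tp)>ck$ for all $k$ and all $\lambda\neq0$. By Lemma 2.6 with $G=\lambda^Tp$, the weights $a(s)=p(rs)$ satisfy (2.4) for some $r>0$. They have uniform exponent $b/(1+b)$, and we let $b$ increase to $m/d'$. ∎

EXAMPLE. For the $N_{d+1}$ monomials of degree at most $d$, Lemma 2.3 applied to $s_1^d$ shows that no exponent above Putinar's $1/(d+1)$ is uniform. By Theorem 3.1, replacing them with equally many suitable polynomials multiplies this exponent by a factor tending to $m$ as $d\to\infty$. No admissible choice of $C^\infty$ weights gives a larger limiting factor.

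## REFERENCES

1. A. Aizenbud and N. Avni, Representation growth and rational singularities of the moduli space of local systems, *Invent. Math.* **204** (2016), 245–316.
2. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
3. D. Burguet, A proof of Yomdin–Gromov's algebraic lemma, *Israel J. Math.* **168** (2008), 291–316.
4. R. Cluckers and M. Mustață, An invariant detecting rational singularities via the log canonical threshold, arXiv:1901.08111.
5. T. de Fernex, L. Ein, and M. Mustață, Bounds for log canonical thresholds with applications to birational rigidity, arXiv:math/0212211.
6. T. de Fernex, L. Ein, and M. Mustață, Multiplicities and log canonical threshold, *J. Algebraic Geom.* **13** (2004), 603–615.
7. J.-P. Demailly and J. Kollár, Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds, *Ann. Sci. École Norm. Sup.* **34** (2001), 525–556.
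8. J. M. Fraser, Quantitative flatness and obstructions in Fourier analysis, arXiv:2606.13170.
9. F. Gamboa and E. Gassiat, Sets of superresolution and the maximum entropy method on the mean, *SIAM J. Math. Anal.* **27** (1996), 1129–1152.
10. P. T. Gressman, On the Oberlin affine curvature condition, *Duke Math. J.* **168** (2019), 2075–2126.
11. M. Gromov, Entropy, homology and semialgebraic geometry, *Astérisque* **145–146** (1987), 225–240.
12. J. Kollár, The rigidity theorem of Fano–Segre–Iskovskikh–Manin–Pukhlikov–Corti–Cheltsov–de Fernex–Ein–Mustață–Zhuang, in "Birational Geometry of Hypersurfaces," Springer, Cham, 2019.
13. A. S. Lewis, Superresolution in the Markov moment problem, *J. Math. Anal. Appl.* **197** (1996), 774–780.
14. M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
15. M. Mustață, Singularities of pairs via jet schemes, *J. Amer. Math. Soc.* **15** (2002), 599–615.
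16. A. Reiser, Pushforwards of measures on real varieties under maps with rational singularities, preprint, 2018.
17. P. Shmerkin and V. Suomala, Spatially independent martingales, intersections, and applications, *Mem. Amer. Math. Soc.* **251** (2018), No. 1195.
18. B. Teissier, Cycles évanescents, sections planes et conditions de Whitney, *Astérisque* **7–8** (1973), 285–362.
19. Z. Zhuang, Birational superrigidity and K-stability of Fano complete intersections of index one, arXiv:1802.08389.
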